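\documentclass[12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{\large Finite-Dimensional Output Stabilization of a Beam with a Shaker:\\
Sensors and Actuators on the Same Side and on Opposite Sides}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the stabilization of an undamped homogeneous hinged Euler--Bernoulli beam with an attached shaker by finite-dimensional linear time-invariant output feedback. The inputs are the shaker force and the torques of distributed actuators. The outputs are the shaker displacement and the signals of point strain gauges. If the shaker divides the beam in a rational ratio, then infinitely many modes are accessible only through the actuators and the gauges, which are not collocated. Assume that the actuators have a common $H^2$ shape whose Fourier coefficients admit a polynomial lower bound. For each rational ratio and almost every placement of the devices, we prove that a stabilizing controller exists if and only if some actuator and some gauge lie on the same side of the shaker. For almost every placement of this kind, polynomial decay is achieved at any given position of the shaker, with an exponent independent of that position. The controller shifts the nodes by a static strain feedback and then damps the beam through the shaker. For almost every placement in which the shaker separates the actuators from the gauges, strong or polynomial stabilization is possible only when the shaker achieves it alone, although all Galerkin approximations are controllable and observable.
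\end{abstract}

\section{Introduction}
A flexible structure has infinitely many modes, whereas a practical controller has finitely many states. It has been known since the work of Balas~\cite{Ba} that a controller designed for a truncated model can destabilize the neglected modes. Internal damping leaves a margin against this spillover, and finite-dimensional designs for beams make use of it; see, e.g.,~\cite{PP,SF}.

Without damping there are two standard approaches. The first relies on collocated sensors and actuators, for which all modal residues have the same sign~\cite{PL}. Sensors may also be shaped so as to reproduce this property at low frequencies~\cite{DM}. For a single point damper, the outcome depends on the arithmetic nature of its position~\cite{AT}. The second approach admits non-collocated measurements, but the controller contains an infinite-dimensional observer~\cite{GX,FP}.

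Zuyev and Kalosha~\cite{ZK} considered a hinged beam equipped with a shaker, piezoelectric actuators, and strain gauges. They constructed Luenberger observers for its Galerkin approximations and left the output stabilization problem open. Infinite-dimensional observers were later obtained in~\cite{ZK2,ZK3}. The stabilizing state feedback of~\cite{KZ} requires a velocity functional collocated with each actuator, and these functionals are not among the outputs. The difficult case is that of a shaker dividing the beam in a rational ratio, as in the numerical example of~\cite{ZK}. The only collocated pair then sits at a node of infinitely many modes.

In the present paper, we solve the output stabilization problem for this model in the class of finite-dimensional linear time-invariant controllers, for almost every placement of the gauges and of identical actuators. The actuator shape is assumed to satisfy a polynomial lower bound on its Fourier coefficients. For a rational position of the shaker, the answer is geometric: \emph{a stabilizing controller exists if and only if an actuator and a gauge lie on the same side of the shaker}. We also settle strong and polynomial stabilizability for all other positions of the shaker. The sufficiency part holds for any $H^2$ actuator and any gauge on the same side that satisfy an explicit modal condition. The criterion cannot be read off from the sizes of the modal coefficients. For a shaker at the midpoint, moving a gauge to its mirror image preserves all these sizes and can nevertheless destroy stabilizability.

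The mechanism is as follows. A static feedback from a gauge to an actuator on the same side acts on high frequency waves as a real phase shift. It moves the nodes away from the shaker, and all but finitely many residues seen by the shaker are positive. If the loop is closed across the shaker, the modes that become visible require the opposite sign of damping to the other modes. We show that no choice of dynamics or cross couplings removes this conflict.

The idea of using static feedback in one channel to make a system controllable and observable from another goes back, in finite dimensions, to Corfmat and Morse~\cite{CM}. The stabilization of finitely many modes by a small gain with suitable phases is classical. To our knowledge, the sign property for infinitely many modes and the resulting criterion are new.

Section~2 states the problem. The closed-loop characteristic equation is derived in section~3, and section~4 reduces stability to the location of eigenvalues. The controller is constructed in section~5. The impossibility theorem and the criterion are proved in section~6, and section~7 contains examples.

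\section{The beam with a shaker and its controllers}
We use the model of~\cite{ZK} for a homogeneous beam. The units are chosen so that the mass density and the bending stiffness equal $1$ and the length is $l=\pi$. The shaker has mass $m>0$ and stiffness $\varkappa>0$, and it is attached at $l_0\in(0,l)$. Put $l_*=l-l_0$, and call $(0,l_0)$ and $(l_0,l)$ the \emph{spans}. The deflection $w(\cdot,t)\in C^2[0,l]$ satisfies
\begin{equation}\label{beam}
\begin{gathered}
\ddot w+w''''=\sum_{a=1}^k\psi_a''u_a\quad(x\ne l_0),\qquad w=w''=0\quad(x=0,l),\\
(m\ddot w+\varkappa w)|_{x=l_0}=w'''|_{x=l_0-0}-w'''|_{x=l_0+0}+u_0 .
\end{gathered}
\end{equation}
Each shape function $\psi_a\in H^2(\mathbb R)$ is real and has compact support in one of the spans. The outputs are
\begin{equation}\label{out}
y_0=w(l_0,t),\qquad y_g=w''(l_g,t),\quad l_g\in(0,l)\setminus\{l_0\},\quad g=1,\dots,r .
\end{equation}
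We assume $k,r\ge1$. The word \emph{actuator} always refers to one of the inputs $u_1,\dots,u_k$. A placement is \emph{separated} if all gauges lie in one span and all actuators lie in the other.

Let $H=L^2(0,l)\times\mathbb C$, with the weight $m$ on the second component. We embed $H_1=H^2(0,l)\cap H^1_0(0,l)$ in $H$ by $w\mapsto(w,w(l_0))$ and set $\|w\|_{H_1}^2=\int_0^l|w''|^2dx+\varkappa|w(l_0)|^2$. This form defines a positive self-adjoint operator $\mathcal L$ with compact resolvent, and $D(\mathcal L)$ is continuously embedded in $C^2[0,l]$. Equations~\eqref{beam},~\eqref{out} become
$$\ddot w+\mathcal Lw=Bu,\qquad y=Cw,\qquad Bu=\Big(\sum_a\psi_a''u_a,\ u_0/m\Big).$$

A \emph{controller} is a system with real constant matrices,
\begin{equation}\label{ctrl}
\dot\xi=A_c\xi+B_cy,\qquad u=-C_c\xi-D_cy,
\end{equation}
of any finite dimension $N\ge0$. Its transfer matrix $K(s)=D_c+C_c(s-A_c)^{-1}B_c$ has entries $K_{00},K_{0g},K_{a0},K_{ag}$. The closed-loop operator on $X=H_1\times H\times\mathbb C^N$ is
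$$\mathcal A(w,v,\xi)=\big(v,\ -\mathcal Lw-B(C_c\xi+D_cCw),\ A_c\xi+B_cCw\big),$$
with the domain $D(\mathcal L)\times H_1\times\mathbb C^N$. Lemma~5 below shows that it generates a $C_0$-semigroup. The controller is \emph{stabilizing} if $e^{t\mathcal A}z\to0$ for all $z\in X$. It is \emph{polynomially stabilizing} with exponent $\eta>0$ if, in addition,
$$\|e^{t\mathcal A}z\|\lesssim t^{-\eta}(\|z\|+\|\mathcal Az\|),\qquad t\ge1,\quad z\in D(\mathcal A).$$
Here and below, $\lesssim$ denotes an inequality up to a positive constant factor.

\section{Characteristic equation}
Put $s=i\mu^2$, so that $\Re s=-2\Re\mu\,\Im\mu$. We work in the half-strip $\Sigma=\{\Re\mu>\mu_*,\ |\Im\mu|<1\}$, where $\mu_*$ is sufficiently large. An analytic function on $\Sigma$ is called \emph{real} if it is real on the real axis. The letter $E$ denotes any analytic function that is $O(e^{-d|\mu|})$ for some $d>0$.

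For $\mu\in\Sigma$, the eigenvectors of $\mathcal A$ correspond to the nonzero solutions of
\begin{equation}\label{eig}
w''''-\mu^4w=f:=f_0\delta_{l_0}+\sum_a u_a\psi_a'',\qquad f_0=u_0-(\varkappa-m\mu^4)y_0,\qquad u=-K(i\mu^2)y,
\end{equation}
with hinged ends. The functions $\mu^2w-w''$ and $-\mu^2w-w''$ solve the Dirichlet problems for $-\partial_x^2-\mu^2$ and $-\partial_x^2+\mu^2$, respectively, with the right-hand side $f$. Hence, for given $f$ and $\Re\mu>0$, the hinged solutions are
\begin{equation}\label{rep}
w(x)=A\sin\mu x-\frac1{2\mu^3}\int_0^x\sin\mu(x-x')f(x')\,dx'-\frac1{2\mu^3}\int_0^\pi\Gamma(x,x')f(x')\,dx',
\end{equation}
where $\Gamma(x,x')=\Gamma(x',x)=\sinh\mu x\,\sinh\mu(\pi-x')/\sinh\mu\pi$ for $x\le x'$, and the constant $A$ satisfies
\begin{equation}\label{solv}
2\mu^3A\sin\pi\mu=\int_0^\pi\sin\mu(\pi-x')f(x')\,dx'.
\end{equation}
The function $-w''/\mu^2$ is given by~\eqref{rep} with the sign of the last term reversed. Note that $\Gamma(x,x')=O(e^{-|x-x'|\Re\mu})$ and $\Gamma(l_0,l_0)=\frac12+E$.

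We introduce
$$\sigma_1=\sin\mu l_0,\qquad\sigma_2=\sin\mu l_*,\qquad\Delta_0(\mu)=\tfrac12\sin\pi\mu-\sigma_1\sigma_2 .$$
The equation $\Delta_0=0$ is the truncated frequency equation of~\cite{KZB}. With $K$ evaluated at $i\mu^2$, define
\begin{equation}\label{T}
T=\Big(1-\frac{K_{00}+\varkappa-m\mu^4}{4\mu^3}\Big)^{-1}\sim\frac4{m\mu};\qquad\text{then}\quad \Im T=\frac{|T|^2}{4\mu^3}\Im K_{00}\quad\text{for real }\mu.
\end{equation}

\medskip\noindent{\bf Lemma 1.}
{\em Let the gauges lie in $(0,l_0)$ and the actuators in $(l_0,l)$. Put $c_g=\sin\mu l_g$, $b_a=\int_0^\pi\psi_a''(x)\sin\mu(\pi-x)\,dx$, and
$$U_g=-\frac{TK_{0g}}{4\mu},\qquad V_a=\frac{TK_{a0}}{4\mu^3},\qquad Q_{ag}=-\frac1{4\mu}\Big(K_{ag}+\frac{TK_{a0}K_{0g}}{4\mu^3}\Big).$$
For $\mu\in\Sigma$, the number $i\mu^2$ is an eigenvalue of $\mathcal A$ if and only if $\Delta(\mu)=0$, where
\begin{equation}\label{Dsep}
\Delta=\Delta_0+T\sigma_1\sigma_2+\sigma_2\sum_gU_gc_g+\sigma_1\sum_aV_ab_a+\sum_{a,g}Q_{ag}b_ac_g+E .
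\end{equation}
The eigenspace is then one-dimensional. If $K$ is real on the imaginary axis, then $\Delta$ is real.}

\medskip\noindent{\bf Proof.}
Formula~\eqref{rep} gives $y_0=A\sigma_1-f_0/(4\mu^3)$ and $y_g=-\mu^2c_gA$, up to linear forms in $f_0,u_1,\dots,u_k$ with coefficients $E$. Substituting $f_0$ and $u$ from~\eqref{eig}, we obtain a linear system for $y$. Without the terms $E$, its matrix is triangular with the diagonal $(1/T,1,\dots,1)$ and has a polynomially bounded inverse. The full system therefore has a unique solution for each $A$, and
$$y_0=\Big(T\sigma_1+\sum_gU_gc_g+E\Big)A,\quad y_g=(-\mu^2c_g+E)A,\quad f_0=4\mu^3(A\sigma_1-y_0)+EA .$$
The remaining condition~\eqref{solv} reads $2\mu^3A\sin\pi\mu-\sigma_2f_0-\sum_ab_au_a=0$. After division by $4\mu^3$, it becomes $\Delta A=0$. The resulting $w$ vanishes exactly when $A=0$. If $K(i\mu^2)$ is real, then so are all coefficients in this computation. $\square$

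\medskip
For a gauge and an actuator in the same span, we shall use the feedback
\begin{equation}\label{fb}
u_0=-K_{00}(s)y_0,\qquad u_1=\gamma y_1,\qquad u_2=\dots=u_k=0,\qquad\gamma\in[-1,1].
\end{equation}
Let $\Phi_\theta(\alpha_1,\alpha_2)=\frac12\sin(\alpha_1+\alpha_2)-\theta\sin\alpha_1\sin\alpha_2$, so that $\Delta_0(\mu)=\Phi_1(\mu l_0,\mu l_*)$.

\medskip\noindent{\bf Lemma 2.}
{\em Let $l_1$ and the support of $\psi_1$ lie in $(0,l_0)$. Put $c=\sin\mu l_1$ and $b=\int_0^\pi\psi_1''\sin\mu x\,dx$. Under the feedback~\eqref{fb}, the number $i\mu^2$, $\mu\in\Sigma$, is an eigenvalue of $\mathcal A$ if and only if
\begin{equation}\label{Dsame}
\Delta(\mu):=\Phi_{1-T}(\alpha_1,\alpha_2)+E(\mu,T)=0,
\end{equation}
where
$$\alpha_1=\mu l_0-\varphi,\qquad\alpha_2=\mu l_*,\qquad\varphi=\arctan\frac{\gamma bc}{2\mu(1+\gamma\varrho)} .$$
Here $\varrho=O(1/\mu)$ is real and independent of the controller. The function $E(\cdot,\cdot)$ is independent of $K_{00}$, analytic on $\Sigma\times\{|T|<1\}$, real for real arguments, and $O(e^{-d|\mu|})$ uniformly in $T$.}

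\medskip\noindent{\bf Proof.}
The relation $f_0=-(K_{00}+\varkappa-m\mu^4)y_0$ is equivalent to $Tf_0=4\mu^3(1-T)y_0$. We use it in this form and regard $T$ as a free parameter in the unit disc. Put $\tilde b=\int_0^\pi\psi_1''\cos\mu x\,dx$ and
$$\phi(x)=\Big(A-\frac{u_1\tilde b}{2\mu^3}\Big)\sin\mu x+\frac{u_1b}{2\mu^3}\cos\mu x .$$
By~\eqref{rep},
$$y_0=\phi(l_0)-\frac{1+E}{4\mu^3}f_0+Eu_1,\qquad y_1=-\mu^2cA+\varrho_0u_1+Ef_0,$$
where $\varrho_0=O(1/\mu)$ is real and independent of the controller. The feedback equations become
$$f_0=4\mu^3(1-T)\phi(l_0)+Ef_0+Eu_1,\qquad(1-\gamma\varrho_0)u_1=-\gamma\mu^2cA+Ef_0 .$$
As in Lemma~1, they determine $f_0$ and $u_1$ uniquely in terms of $A$, uniformly in $T$. With $\varrho=\tilde bc/(2\mu)-\varrho_0$, we obtain, up to a term $EA$,
$$\phi(x)=\frac A{1-\gamma\varrho_0}\Big((1+\gamma\varrho)\sin\mu x-\frac{\gamma bc}{2\mu}\cos\mu x\Big)=\Lambda A\sin(\mu x-\varphi),$$
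where $\Lambda=1+O(1/\mu)$ is real. Condition~\eqref{solv} reads $2\mu^3\phi(\pi)=\sigma_2f_0$. Division by $4\mu^3\Lambda$ gives $\Delta A=0$. All coefficients used above are analytic in $(\mu,T)$ and real for real arguments. $\square$

\medskip
In both lemmas, $\Delta=\Delta_0+O(1/\mu)$. To locate the zeros, put $\Phi'_\theta=(l_0\partial_{\alpha_1}+l_*\partial_{\alpha_2})\Phi_\theta$. The identity $2\sin\alpha_1\,\partial_{\alpha_1}\Phi_\theta=2\Phi_\theta\cos\alpha_1-\sin\alpha_2$ and its symmetric counterpart yield, for real arguments,
\begin{equation}\label{ident}
2\sin\alpha_1\sin\alpha_2\,\Phi'_\theta=-l_*\sin^2\alpha_1-l_0\sin^2\alpha_2+O(|\Phi_\theta|).
\end{equation}

\medskip\noindent{\bf Lemma 3.}
{\em The real zeros $\tau$ of $\Delta_0$ are uniformly separated, and $|\Delta_0'(\tau)|\gtrsim1$. Let $\Delta=\Delta_0+O(1/\mu)$ be analytic in $\Sigma$. In a disc of fixed radius about each large $\tau$, there is exactly one zero $\mu(\tau)$ of $\Delta$ and exactly one real solution $\nu(\tau)$ of $\Re\Delta=0$. Both equal $\tau+O(1/\tau)$, and
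\begin{equation}\label{root}
\Im\mu(\tau)=-\frac{\Im\Delta(\nu(\tau))}{\Delta_0'(\tau)}\big(1+O(1/\tau)\big).
\end{equation}
Every large real zero of $\Delta$ is one of the $\mu(\tau)$. These statements are uniform over families with a common $\Sigma$ and a common bound for $\mu(\Delta-\Delta_0)$.}

\medskip\noindent{\bf Proof.}
If $\Phi_1=\Phi_1'=0$, then~\eqref{ident} forces $\sin\alpha_1=\sin\alpha_2=0$. At such points $\Phi_1'=\pm\pi/2$, a contradiction. By periodicity and compactness, $|\Delta_0|+|\Delta_0'|\gtrsim1$ on $\mathbb R$. Since $\Delta_0''$ is bounded in the strip, the real zeros are separated, $|\Delta_0(\mu)|\gtrsim|\mu-\tau|$ in discs of a fixed radius about them, and $|\Delta_0|\gtrsim1$ on the rest of the real axis.

Now apply Rouch\'e's theorem to $\Delta$ and to $\frac12(\Delta(\mu)+\overline{\Delta(\bar\mu)})$. The unique zero $\nu$ of the second function is real by symmetry. By Cauchy's estimate for $\Delta'-\Delta_0'$,
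$$0=\Delta(\mu(\tau))=i\Im\Delta(\nu)+(\mu(\tau)-\nu)\big(\Delta_0'(\tau)+O(1/\tau)\big),$$
which gives~\eqref{root}. $\square$

\section{Spectral properties}
Let $\omega_1^2\le\omega_2^2\le\dots$ be the eigenvalues of $\mathcal L$, with $\omega_n>0$, and let $W_n$ be real orthonormal eigenfunctions.

\medskip\noindent{\bf Lemma 4.}
{\em The eigenfunctions vanishing at $l_0$ are the multiples of $\sin jx$ with $j\in\mathbb N$ and $\sin jl_0=0$. All eigenvalues are simple unless $\varkappa$ belongs to a countable set. For every $\varkappa$, the large eigenvalues are simple and correspond bijectively to the large zeros of $\Delta_0$, with $\sqrt{\omega_n}=\tau+O(1/\tau)$. Moreover, $|CW_n|\lesssim\omega_n$.}

\medskip\noindent{\bf Proof.}
If $u=0$ and $y_0=0$, then $f=0$, which proves the first assertion. A multiple eigenvalue has an eigenfunction with $y_0=0$, so that $\mu=j$ and $\sigma_1=0$, and another one with $y_0\ne0$. For the latter,~\eqref{rep} gives $(\varkappa-mj^4)\Gamma(l_0,l_0)=2j^3$. This determines $\varkappa$ from $j$.

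The statement about large eigenvalues follows from Lemmas~1 and~3 with $K=0$, in which case the placement is irrelevant. The proof of Lemma~1 also gives $|f_0|\lesssim\mu^3|A|$. By~\eqref{rep}, an eigenfunction equals $A(\sin\mu x+O(e^{-\mu(l_0-x)}))$ on $(0,l_0)$, so $|A|\lesssim\|w\|_H$. Finally, $|w|+|w''|/\mu^2\lesssim|A|$ on $[0,l]$. $\square$

\medskip
The next lemma is a standard perturbation argument of Bari type; compare~\cite{Ka,ZK3}. Put $\mathcal D_{\pm n}=\{|s\mp i\omega_n|<\delta\sqrt{\omega_n}\}$. We fix $\delta>0$ so small that, for large $n$, these discs are disjoint and do not meet the circles $|s|=(\omega_{n'}+\omega_{n'+1})/2$.

\medskip\noindent{\bf Lemma 5.}
{\em For every controller and every sufficiently large $n_0$, the spectrum of $\mathcal A$ consists of $2n_0+N$ eigenvalues, counted with multiplicity, in the disc $|s|<(\omega_{n_0}+\omega_{n_0+1})/2$, and of simple eigenvalues $s_n\in\mathcal D_n$ and $\bar s_n$ for $n>n_0$. The choice of $n_0$ is uniform over bounded sets of controller matrices. The operator $\mathcal A$ is similar to the direct sum of a finite matrix and a diagonal operator, and it generates a $C_0$-semigroup.}

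\medskip\noindent{\bf Proof.}
Write $\mathcal A=\mathcal A_0+\mathcal B\mathcal C$, where $\mathcal A_0(w,v,\xi)=(v,-\mathcal Lw,0)$ is skew-adjoint, $\mathcal C(w,v,\xi)=(Cw,\xi)$, and $\mathcal B$ is bounded. By Lemma~4, $\mathcal C$ is uniformly bounded on the orthonormal eigenvectors $e_{\pm n}=2^{-1/2}(W_n/\omega_n,\pm iW_n,0)$. Thus the resolvent $R_0$ of $\mathcal A_0$ satisfies
$$\|R_0(s)\|^2+\|\mathcal CR_0(s)\|^2\lesssim\frac1{|s|^2}+\sum_{n,\pm}\frac1{|s\mp i\omega_n|^2}\lesssim\frac1{|s|}+\frac1{\operatorname{dist}(s,\sigma(\mathcal A_0))^2},\qquad|s|\ge1 .$$
For the last step, we use $|s\mp i\omega_n|\ge|s|^{1/2}\big||s|^{1/2}-\sqrt{\omega_n}\big|$ and the fact that each unit interval contains a bounded number of the $\sqrt{\omega_n}$. For large $s$ outside the discs $\mathcal D_{\pm n}$, the resolvent of $\mathcal A$ therefore exists, is compact, and equals
$$R_0+R_0\mathcal B(I-\mathcal CR_0\mathcal B)^{-1}\mathcal CR_0=R_0+O(1/|s|).$$
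The same bound shows that the spectrum stays at a bounded distance from $\sigma(\mathcal A_0)$.

These estimates hold uniformly when $\mathcal B$ is multiplied by a number in $[0,1]$. Hence the Riesz projections of $\mathcal A$ and $\mathcal A_0$ for the central disc and for each $\mathcal D_n$, $|n|>n_0$, have equal ranks. Integration over $\partial\mathcal D_n$ shows that the latter projections satisfy $\|\mathcal P_n-\mathcal P_n^0\|\lesssim\omega_{|n|}^{-1/2}$. This sequence is square summable, and we may assume that the norms are less than $1$.

Define $Je_n=\mathcal P_ne_n$ for $|n|>n_0$, and let $J$ map the central spectral subspace of $\mathcal A_0$ bijectively onto that of $\mathcal A$. Then $J-I$ is a Hilbert--Schmidt operator. Applying the projections $\mathcal P_n$ to the equation $Jz=0$ shows that $J$ is injective. Thus $J$ is boundedly invertible, and it reduces the resolvent of $\mathcal A$ to the required form. The eigenvalues have bounded real parts, so $\mathcal A$ is a generator. $\square$

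\medskip
Consequently, a controller is stabilizing if and only if all eigenvalues of $\mathcal A$ have negative real parts. It is polynomially stabilizing with exponent $\eta$ if and only if, in addition,
\begin{equation}\label{poly}
-\Re s_n\gtrsim|s_n|^{-1/\eta}.
\end{equation}
Indeed, for the diagonal part the decay estimate means that $\sup_n e^{t\Re s_n}/|s_n|\lesssim t^{-\eta}$. In the situations of Lemmas~1 and~2, we have $i\mu(\tau)^2=i\omega_n+O(1)$, so $s_n=i\mu(\tau)^2$ for all large $n$.

\section{Controller design}
The following result holds for every position of the shaker.

\medskip\noindent{\bf Theorem 1.}
{\em Let the gauge $l_1$ and the support of $\psi_1$ lie in the same span. Assume that the numbers
$$h_j=|\sin jl_0|+\frac1j\Big|\sin jl_1\int_0^\pi\psi_1''(x)\sin jx\,dx\Big|,\qquad j\in\mathbb N,$$
are positive and that $\ln h_j=o(j)$. Then there is a stabilizing controller of the form~\eqref{fb}, where $K_{00}$ is a proper rational function whose only pole is $-1$. If $h_j\gtrsim j^{-q}$ for some $q>0$, then this controller is polynomially stabilizing with exponent $1/(q+5)$. The case $\psi_1=0$, in which only the shaker is used, is allowed.}

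\medskip\noindent{\bf Proof.}
By reflection, we may assume that the span is $(0,l_0)$. Adding a small constant to $K_{00}$ amounts to changing $\varkappa$. By Lemma~4, we may thus assume that all $\omega_n$ are distinct.

\smallskip\noindent\emph{Step 1: the static loop makes every mode visible at the shaker.}
Close only the loop $u_1=\gamma y_1$. Then $\mathcal L$ is replaced by $\mathcal L_\gamma=\mathcal L-\gamma B_1C_1$, where $B_0,B_1,\dots$ and $C_0,C_1,\dots$ are the components of $B$ and $C$. The spectrum of the corresponding operator $\mathcal A$ is invariant under $s\mapsto-\bar s$. By Lemma~5, its eigenvalues outside a fixed disc are simple, and hence purely imaginary, for all $|\gamma|\le1$. By continuity, the same holds for the remaining ones when $|\gamma|<\gamma_0$, for some $\gamma_0\in(0,1)$. Denote the eigenvalues by $\pm i\omega_n(\gamma)$. Near them,
$$G_\gamma(s):=C_0(s^2+\mathcal L_\gamma)^{-1}B_0=\frac{\zeta_n(\gamma)}{s^2+\omega_n(\gamma)^2}+O(1).$$
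The functions $\omega_n(\gamma)$ and $\zeta_n(\gamma)$ are real analytic on $(-\gamma_0,\gamma_0)$, and $\zeta_n(0)=W_n(l_0)^2$.

We claim that no $\zeta_n$ vanishes identically. It suffices to consider $W_n=\sqrt{2/\pi}\sin jx$ with $\sin jl_0=0$. The derivative of $\omega_n(\gamma)^2$ at $\gamma=0$ equals $\frac2\pi j^2b(j)c(j)$, which is nonzero because $h_j>0$. With $G_{ga}=C_g(s^2+\mathcal L)^{-1}B_a$, we have
$$G_\gamma=G_{00}+\frac{\gamma G_{01}G_{10}}{1-\gamma G_{11}} .$$
For small $\gamma\ne0$, the point $i\omega_n(\gamma)$ is regular for all $G_{ga}$ and is a zero of $1-\gamma G_{11}$. So it is a pole of $G_\gamma$ for all small $\gamma\ne0$, provided that $G_{01}G_{10}\not\equiv0$.

By~\eqref{rep} and~\eqref{solv}, for generic $\mu$ the response to a force at $l_0$ is, on $(0,l_0)$, a nonzero multiple of
$$\chi_\mu(x)=\frac{\sin\mu l_*}{\sin\pi\mu}\sin\mu x-\Gamma(x,l_0).$$
Thus $G_{10}$ is a nonzero multiple of $\chi_\mu''(l_1)$. By the symmetry of $\mathcal L$, $G_{01}$ is a nonzero multiple of $\int\psi_1''\chi_\mu\,dx$. When $\mu$ tends to an integer multiple $j'$ of $j$, the quotient of sines tends to $\pm l_*/\pi$. If $G_{01}$ or $G_{10}$ vanished identically, then $h_{j'}=|b(j')c(j')|/j'$ would decay exponentially in $j'$, contrary to the assumption. The claim follows. Hence all $\zeta_n(\gamma)$ are nonzero for $\gamma$ outside a countable set.

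\smallskip\noindent\emph{Step 2: the nodes stay away from the shaker.}
In the notation of Lemma~2, put $S(\mu)=|\sin\alpha_1|+|\sin\alpha_2|$. We show that, for almost every $\gamma$ and all large real $\mu$,
\begin{equation}\label{S}
S(\mu)\gtrsim\mu^{-2}h_j\quad\text{for some integer }j=\mu+O(1).
\end{equation}
First let $\mu'$ be a large integer multiple of $\pi/l_*$. At this point,
$$\sin\alpha_1=\frac{\cos\varphi}{1+\gamma\varrho}(P_0+\gamma P_1),\qquad P_0=\sigma_1,\quad P_1=\varrho\sigma_1-\frac{bc}{2\mu'}\cos\mu'l_0 .$$
The numbers $P_0,P_1$ do not depend on $\gamma$. Considering the cases $|\sigma_1|\ge\frac12$ and $|\sigma_1|<\frac12$, we find $|P_0|+|P_1|\gtrsim h(\mu')$, where $h(\mu)=|\sigma_1|+|bc|/\mu$. The integer $j$ nearest to $\mu'$ satisfies $2|\mu'-j|\le|\sin\pi\mu'|=|\sigma_1(\mu')|$. Since $h$ is Lipschitz on $[1,\infty)$, this gives $h_j=h(j)\lesssim h(\mu')$.

The set of $\gamma\in[-1,1]$ with $|P_0+\gamma P_1|<(\mu')^{-2}(|P_0|+|P_1|)$ has measure $O((\mu')^{-2})$. By the Borel--Cantelli lemma,~\eqref{S} holds at all large $\mu'$ for almost every $\gamma$. For arbitrary $\mu$, the nearest $\mu'$ satisfies $|\mu-\mu'|\lesssim|\sin\mu l_*|\le S(\mu)$. As $S$ is Lipschitz, $S(\mu')\lesssim S(\mu)$, and~\eqref{S} follows.

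From now on, fix $\gamma\in(-\gamma_0,\gamma_0)$ such that~\eqref{S} holds and all $\zeta_n=\zeta_n(\gamma)$ are nonzero.

\smallskip\noindent\emph{Step 3: high modes.}
Let $\Theta$ be a monic real polynomial of degree $N-1$. There is a real linear combination $K_\Theta$ of $(s+1)^{-1},\dots,(s+1)^{-N}$ such that
$$\Im K_\Theta(i\omega)=\frac{\omega\,\Theta(\omega^2)}{(1+\omega^2)^N}.$$
Indeed, the imaginary part of every such combination has this form with some polynomial of degree less than $N$. The resulting linear map is injective, hence bijective, because a combination that is real on the imaginary axis is even and must vanish.

Take $K_{00}=\varepsilon K_\Theta$ with $0<\varepsilon\le1$. We realize it with fixed $A_c$ and $B_c$, where $\sigma(A_c)=\{-1\}$, and with $C_c$ proportional to $\varepsilon$. Lemmas~2, 3, and~5 then apply uniformly in $\varepsilon$. At the point $\nu(\tau)$, with $\theta=1-\Re T$, we have
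$$\Phi_\theta=O(e^{-d\tau}),\qquad\Phi'_\theta=\Delta_0'(\tau)+O(1/\tau),\qquad\Im\Delta=\Im T\,\big(\sin\alpha_1\sin\alpha_2+O(e^{-d\tau})\big).$$
The last formula uses the reality of $E(\nu,\Re T)$ and Cauchy's estimate in $T$. Now~\eqref{ident} and~\eqref{root} give
$$\Im\mu(\tau)=\frac{(1+O(1/\tau))\Im T}{2\Delta_0'(\tau)^2}\big(l_*\sin^2\alpha_1+l_0\sin^2\alpha_2+O(e^{-d\tau})\big).$$
The exponential term is negligible by~\eqref{S} and the assumption $\ln h_j=o(j)$. Also, $\Im T\gtrsim\varepsilon\tau^{-7}$ by~\eqref{T}. Thus there is $n_1\ge n_0$, depending on $\Theta$ but not on $\varepsilon$, such that
\begin{equation}\label{high}
-\Re s_n\gtrsim\varepsilon|s_n|^{-5}h_j^2>0\qquad\text{for }n>n_1,\quad\text{where }j=|s_n|^{1/2}+O(1).
\end{equation}

\smallskip\noindent\emph{Step 4: low modes.}
At $\varepsilon=0$, the spectrum of $\mathcal A$ consists of $-1$ and the simple eigenvalues $\pm i\omega_n(\gamma)$. Fix $n$ with $\Theta(\omega_n(\gamma)^2)\ne0$. For small $\varepsilon>0$, the equation $1+\varepsilon K_\Theta G_\gamma=0$ has a root near $i\omega_n(\gamma)$, which is the perturbed eigenvalue $s_n$. The implicit function theorem, applied after multiplication by $s^2+\omega_n(\gamma)^2$, yields
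\begin{equation}\label{low}
\Re s_n=-\frac{\varepsilon\,\zeta_n\,\Theta(\omega_n(\gamma)^2)}{2(1+\omega_n(\gamma)^2)^N}+O(\varepsilon^2).
\end{equation}
Comparing~\eqref{high} and~\eqref{low} for $\Theta=1$, we see that $\zeta_n>0$ for all large $n$. The sequence $(\zeta_n)$ therefore changes sign only finitely many times. Choose a monic $\Theta$ with one root in $(\omega_n(\gamma)^2,\omega_{n+1}(\gamma)^2)$ for each sign change and no other roots. Then $\zeta_n\Theta(\omega_n(\gamma)^2)>0$ for all $n$.

For this $\Theta$, the eigenvalues with $n>n_1$ lie in the open left half-plane for all $\varepsilon\in(0,1]$. For small $\varepsilon$, so do the remaining $2n_1+N$ eigenvalues, by~\eqref{low} and by continuity near $-1$. Both assertions now follow from Lemma~5,~\eqref{poly}, and~\eqref{high}. $\square$

\medskip\noindent{\em Remark.}
If $h_j=0$ for some $j$, then the mode $\sin jx$ is unobservable from $y_0,y_1$ or uncontrollable from $u_0,u_1$. Positivity of the $h_j$ is thus necessary for stabilization through these channels. Theorem~1 adds only the requirement that the $h_j$ are not exponentially small.

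\section{Stabilizability conditions}
In this section the actuators are identical: $\psi_a(x)=\psi(x-x_a)$, where $\psi\in H^2(\mathbb R)$ is real and has compact support. We assume that, for some $p>0$,
\begin{equation}\label{shape}
\beta_j:=|\beta(j)|\gtrsim j^{-p}\quad\text{for all }j\in\mathbb N,\qquad\beta(\mu)=\int_{\mathbb R}\psi''(x)e^{-i\mu x}dx .
\end{equation}
``Almost every placement'' refers to the Lebesgue measure on the admissible vectors $(x_1,\dots,x_k,l_1,\dots,l_r)$. Recall that an irrational number is a \emph{Liouville number} if, for every $n$, it lies within $j^{-n}$ of a fraction with denominator $j$ for infinitely many $j$.

\medskip\noindent{\bf Theorem 2.}
{\em Let the actuators be identical and satisfy~\eqref{shape}, and let $l_0/l$ be rational or a Liouville number. Then, for almost every separated placement, every controller has at least one of the following properties:
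\begin{itemize}
\item[\rm(i)] $\mathcal A$ has infinitely many eigenvalues with positive real part;
\item[\rm(ii)] all but finitely many eigenvalues of $\mathcal A$ are purely imaginary;
\item[\rm(iii)] all actuator rows or all gauge columns of $K$ vanish, and $\mathcal A$ has an infinite sequence of eigenvalues whose real parts decay faster than any power of their moduli. If $l_0/l$ is rational, these eigenvalues are purely imaginary.
\end{itemize}}

\noindent{\bf Proof.}
By reflection, we may assume the setting of Lemma~1. The coefficients $T,U_g,V_a,Q_{ag}$ are $O(1/\mu)$. On the real axis, their real and imaginary parts are real rational functions of $\mu$.

\smallskip\noindent\emph{Step 1: the set of placements.}
Choose an infinite set $\mathcal J$ of even positive integers along which $\operatorname{dist}(jl_0,2\pi\mathbb Z)$ decays faster than any power of $j$, and equals zero if $l_0/l$ is rational. The same then holds for $jl_*$. Below, $j\to\infty$ in $\mathcal J$, and $\epsilon_j$ denotes any sequence that decays faster than every power. By a diagonal argument, we may assume that $j^n\beta_j$ has a limit in $[0,\infty]$ for each $n\in\mathbb Z$.

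For $j\in\mathcal J$, we have $b_a(j)=\beta_j\sin(\arg\beta(j)-jx_a)$ and $c_g(j)=\sin jl_g$. Apply a nontrivial character of the torus $(\mathbb R/2\pi\mathbb Z)^{k+r}$ to the vector of these $k+r$ angles. As functions of $(x_a,l_g)$ on the torus, the results are unimodular and pairwise orthogonal for different $j$. Their averages thus tend to zero almost everywhere, by the strong law of large numbers for bounded orthogonal sequences. By Weyl's criterion, the angles are equidistributed for almost every placement. In particular, every point of the cube $[-1,1]^{k+r}$ is a limit point of
$$\mathbf x_j=\big(b_1(j)/\beta_j,\dots,b_k(j)/\beta_j,\ c_1(j),\dots,c_r(j)\big).$$
Fix such a placement. This choice does not involve the controller, which is now arbitrary.

\smallskip\noindent\emph{Step 2: modes with a node at or near the shaker.}
Since $\Delta_0(j)=\epsilon_j$ and $\Delta_0'(j)=\pi/2+\epsilon_j$, there is a zero $\tau=j+\epsilon_j$ of $\Delta_0$. Write $\nu(\tau)=j+t$, where $t=O(1/j)$. At this point,
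$$\sigma_1=l_0t(1+o(1))+\epsilon_j,\qquad\sigma_2=l_*t(1+o(1))+\epsilon_j,$$
and the equation $\Re\Delta=0$ gives
\begin{equation}\label{shift}
t=-\frac2\pi(1+o(1))\Re\sum_{a,g}Q_{ag}b_ac_g+\epsilon_j .
\end{equation}
As $b_a(j+t)=b_a(j)+O(t)$, we get $|t|\lesssim(\beta_j+|t|)/j+|\epsilon_j|$. Hence $t=O(\beta_j/j)$ by~\eqref{shape}. It follows that $b_a(j+t)=b_a(j)+o(\beta_j)$ and $c_g(j+t)=c_g(j)+o(1)$.

Define the following polynomials in $(\mathbf b,\mathbf c)\in\mathbb R^k\times\mathbb R^r$:
$$\mathcal Q_j=\beta_j\sum_{a,g}Q_{ag}(j)\mathbf b_a\mathbf c_g,\qquad\mathcal U_j=\sum_gU_g(j)\mathbf c_g,\qquad\mathcal V_j=\beta_j\sum_aV_a(j)\mathbf b_a,$$
\begin{equation}\label{Pi}
\Pi_j=\Im\mathcal Q_j-\frac{2l_*}\pi\Re\mathcal Q_j\Im\mathcal U_j-\frac{2l_0}\pi\Re\mathcal Q_j\Im\mathcal V_j+\frac{4l_0l_*}{\pi^2}(\Re\mathcal Q_j)^2\Im T(j).
\end{equation}
Let $\|\cdot\|$ be the maximum norm on the cube. The four terms of~\eqref{Pi} have the distinct bidegrees $(1,1)$, $(1,2)$, $(2,1)$, $(2,2)$, so the norm of each is $O(\|\Pi_j\|)$. For polynomials of bounded degree, the norm of a product is comparable to the product of the norms.

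A real rational function changes by a factor $1+o(1)$ between $j$ and $j+t$. Therefore
$$\Re\sum_{a,g}Q_{ag}b_ac_g\Big|_{\mu=j+t}=\Re\mathcal Q_j(\mathbf x_j)+o(\|\Re\mathcal Q_j\|).$$
Analogous formulas hold for the imaginary parts of the three sums in~\eqref{Dsep}, each with an error that is small relative to the norm of the corresponding imaginary part. Substituting them and~\eqref{shift} into the imaginary part of~\eqref{Dsep}, we obtain
\begin{equation}\label{ImD}
\Im\Delta(\nu(\tau))=\Pi_j(\mathbf x_j)+o(\|\Pi_j\|)+\epsilon_j .
\end{equation}

\smallskip\noindent\emph{Step 3: two degenerate cases.}
Suppose that all $Q_{ag}$ vanish identically, that is,
$$K_{ag}\,(4\mu^3-K_{00}-\varkappa+m\mu^4)+K_{a0}K_{0g}\equiv0 .$$
The entries of $K(i\mu^2)$ are even in $\mu$. Taking the odd part gives $K_{ag}\equiv0$, and then $K_{a0}K_{0g}\equiv0$ for all $a,g$. Thus all actuator rows or all gauge columns of $K$ vanish. Also $\Pi_j=0$, so $\Im\mu(\tau)=\epsilon_j$ by~\eqref{root} and~\eqref{ImD}.

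If $l_0/l$ is rational, then $ij^2$ itself is an eigenvalue for large $j\in\mathcal J$. Indeed, if the gauge columns vanish, then $w=\sin jx$ solves~\eqref{eig} with $u=0$. If the actuator rows vanish, then~\eqref{solv} holds trivially at $\mu=j$, so $\Delta(j)=0$. This is case~(iii).

Suppose next that all of $T,U_g,V_a,Q_{ag}$ are real. By their definitions, $K$ is then real on the imaginary axis. So $\Delta$ is real, and all $\mu(\tau)$ are real by~\eqref{root}. This is case~(ii).

\smallskip\noindent\emph{Step 4: the nodal modes force negative damping at the shaker.}
In all other cases, $\Pi_j\ne0$ for large $j$. Each coefficient of $\Pi_j$ is a real rational function of $j$ multiplied by $\beta_j$ or $\beta_j^2$. By~\eqref{shape}, $\|\Pi_j\|$ is bounded below by a power of $j$, so the term $\epsilon_j$ in~\eqref{ImD} is $o(\|\Pi_j\|)$. The nonzero coefficients eventually have constant signs. By the choice of $\mathcal J$, the ratio of any two of them has a finite or infinite limit. Consequently, $\Pi_j/\|\Pi_j\|$ converges along the whole of $\mathcal J$ to a polynomial $\Pi\ne0$.

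Assume that~(i) fails. Then $\Im\mu(\tau)\ge0$ for all large $\tau$. For the zeros of Step~2, we have $\Delta_0'(\tau)>0$, so $\Im\Delta(\nu(\tau))\le0$ by~\eqref{root}. By~\eqref{ImD} and Step~1, $\Pi\le0$ on the whole cube.

Since $\Pi$ vanishes at $\mathbf b=0$, its part linear in $\mathbf b$ must vanish. The same applies to $\mathbf c$. Only the bidegree $(2,2)$ remains. Hence $\Im T(j)<0$ for large $j$, and the first three terms of~\eqref{Pi} are negligible in norm compared with the fourth:
$$\|\Im\mathcal Q_j\|=o\big(\|\Re\mathcal Q_j\|^2|\Im T(j)|\big),\qquad\|\Im\mathcal U_j\|+\|\Im\mathcal V_j\|=o\big(\|\Re\mathcal Q_j\|\,|\Im T(j)|\big).$$
Using $\|\Re\mathcal Q_j\|\lesssim\beta_j\lesssim1$, we conclude that
\begin{equation}\label{dom}
\Im T<0,\qquad|\Im Q_{ag}|+|\Im U_g|+|\Im V_a|=o(|\Im T|)
\end{equation}
along $\mathcal J$. The functions involved are rational, so~\eqref{dom} holds as $\mu\to+\infty$ on the real axis.

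\smallskip\noindent\emph{Step 5: other modes are then unstable.}
We have $\Delta_0=\frac12\sigma_1\sigma_2(\cot\mu l_0+\cot\mu l_*-2)$. Hence $\Delta_0$ has a zero $\tau_0$ in $(0,\pi/\max(l_0,l_*))$, and $\sigma_1\sigma_2>0$ there. By~\eqref{ident}, $\Delta_0'(\tau_0)<0$.

The translates of $\sigma_1,\sigma_2,\Delta_0$ by $j\in\mathcal J$ converge to these functions, together with their derivatives. So $\Delta_0$ has zeros $\tau=j+\tau_0+o(1)$. For them,~\eqref{Dsep},~\eqref{root}, and~\eqref{dom} give
$$\Im\mu(\tau)=-\Im T(\nu(\tau))\,\frac{\sigma_1(\tau_0)\sigma_2(\tau_0)+o(1)}{\Delta_0'(\tau_0)}<0 .$$
The corresponding eigenvalues have positive real parts, which contradicts the assumption that~(i) fails. $\square$

\medskip
Theorems~1 and~2 lead to the main result.

\medskip\noindent{\bf Theorem 3.}
{\em Let the actuators be identical and satisfy~\eqref{shape}. For every $l_0\in(0,l)$ and almost every placement, the following holds.
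\begin{itemize}
\item[\rm(a)] If some span contains both a gauge and an actuator, then there is a polynomially stabilizing controller with exponent $1/(p+10)$.
\item[\rm(b)] If the placement is separated, then a stabilizing controller exists if and only if $l_0/l$ is irrational. A polynomially stabilizing controller exists if and only if $l_0/l$ is neither rational nor a Liouville number. Whenever such a controller exists, there is one that uses only $u_0$ and $y_0$.
\end{itemize}
In particular, for rational $l_0/l$ and almost every placement, system~\eqref{beam},~\eqref{out} admits a stabilizing controller~\eqref{ctrl} if and only if a gauge and an actuator lie on the same side of the shaker.}

\medskip\noindent{\bf Proof.}
By the Borel--Cantelli lemma, almost every placement satisfies
\begin{equation}\label{gen}
|\sin jl_g|\gtrsim j^{-2},\qquad\Big|\int_0^\pi\psi_a''\sin jx\,dx\Big|=\beta_j|\sin(jx_a-\arg\beta(j))|\gtrsim j^{-p-2}
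\end{equation}
for all $a$, $g$, and $j\in\mathbb N$. In case~(a), Theorem~1 applies with $q=p+5$ after renumbering the devices.

The necessity in~(b) follows from Theorem~2 and~\eqref{poly}. Conversely, let $l_0/l$ be irrational. Take $K_{00}=s/(s+1)$ with $N=1$, and let all other entries of $K$ vanish. An eigenvalue with $\Re s\ge0$ would give a function $w\ne0$ with
$$s^2\|w\|_H^2+\|w\|_{H_1}^2+\frac s{s+1}|w(l_0)|^2=0 .$$
Clearly $s\ne0$. Dividing by $s$ and taking the real part gives $w(l_0)=0$. Then $w$ is an eigenfunction of $\mathcal L$ vanishing at $l_0$, which is impossible by Lemma~4. By Lemma~5, the controller is stabilizing. If, moreover, $l_0/l$ is not a Liouville number, then $|\sin jl_0|\gtrsim j^{-q}$ for some $q$, and Theorem~1 applies with $\psi_1$ replaced by $0$. $\square$

\medskip\noindent{\em Remark.}
By Lemma~4 and~\eqref{gen}, for almost every placement no eigenfunction of $\mathcal L$ is annihilated by $C$ or by $B^*$. By the Hautus test, every modal Galerkin approximation is controllable and observable. It is therefore stabilized by the observer of~\cite{ZK} combined with a suitable linear state feedback. Such a compensator has the form~\eqref{ctrl}. Thus, under~\eqref{shape}, for rational $l_0/l$ and almost every separated placement, it fails to stabilize the beam for every number of modes and every choice of gains.

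\section{Examples}
\emph{An explicit actuator.} Let $\psi$ be the even quadratic spline whose second derivative takes the values $1,-2,1$ on three consecutive intervals of length $\ell$. Then $\beta_j=8|\sin(j\ell/2)|^3/j$. If $\ell/l$ is a quadratic irrational, then~\eqref{shape} holds with $p=4$. If $x_1/l$ and $l_1/l$ are quadratic irrationals as well, then $h_j\gtrsim j^{-7}$. Theorem~1 gives the exponent $1/12$ for every position of the shaker that leaves this actuator and this gauge in one span.

\medskip\noindent\emph{A shaker at the midpoint.} Let $l_0=l/2$ and $k=r=1$, and assume~\eqref{shape}. The eigenfunctions can be chosen even or odd about the midpoint, so $|W_n''(l-l_1)|=|W_n''(l_1)|$ for all $n$. For almost every placement of the actuator and the gauge in the left half, some controller~\eqref{ctrl} is polynomially stabilizing. After the gauge is moved to $l-l_1$, no controller~\eqref{ctrl} is stabilizing.

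\medskip\noindent\emph{The geometry of~\cite{ZK}.} The values $l=1.875$\,m and $l_0=1.4$\,m give $l_0/l=56/75$. The shaker sits at a node of the modes $\sin(75j\pi x/l)$, $j\in\mathbb N$. The last assertion of Theorem~3 therefore applies to this beam, with actuators satisfying~\eqref{shape}.

\section{Conclusions and future work}
For identical actuators satisfying~\eqref{shape} and almost every placement, we have determined when the undamped homogeneous beam with a shaker can be stabilized, strongly or polynomially, by a finite-dimensional linear time-invariant controller. One gauge and one actuator on the same side of the shaker suffice, and a constant gain between them is enough. If the shaker separates the gauges from the actuators, then no number of these devices enlarges the set of shaker positions for which stabilization is possible.

The decay exponents have not been optimized, and we have not classified the exceptional placements of measure zero. The controller of Theorem~1 has dimension one plus the number of sign changes of the residues $\zeta_n$; the least possible dimension is not known to us. Robustness with respect to modeling errors is not addressed. It would also be of interest to find the corresponding criterion for non-homogeneous beams and for networks with several shakers.

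\end{document}
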